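# A Short Proof for Graph Verification with a Betweenness Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A betweenness oracle for a hidden connected graph $G$ reports whether one given vertex is on some shortest path joining two others. Janardhanan (2017) gave a deterministic algorithm for testing whether $G$ equals a known graph $\hat G$, with $n$ vertices and maximum degree $\Delta$, in $n^{1+O(\sqrt{(\log\log n+\log\Delta)/\log n})}$ queries. We give a short, self-contained proof of this bound, and remove its $\log\log n$ term. The proof repeatedly cuts a vertex set into two overlapping parts, according to the difference of the distances to two nearby vertices. It needs no Voronoi cells, starshaped sets, random sampling or derandomization.

## 1. Introduction and previous work

The operator of a network often holds a map of it that may be out of date, and can inspect the network only through costly measurements. Checking the map with few measurements is the *graph verification* problem. Drawing it from scratch is the *graph learning*, or reconstruction, problem.

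Both problems have been studied for bounded-degree graphs with a distance oracle. Mathieu and Zhou (2013) learn such a graph with $\tilde O(n^{3/2})$ expected queries, and Buraczewski and Gawrychowski (2026) recently lowered this to $n^{4/3+o(1)}$. Kannan et al. (2015) verify it with $n^{1+o(1)}$ queries. Abrahamsen et al. (2016) introduced the weaker betweenness oracle and showed that $\tilde O(n^{3/2})$ queries still suffice for learning. For verification with this oracle, the known result is the following.

**Theorem 1 (Janardhanan, 2017, Theorem 10)** *A connected graph $\hat G$ of maximum degree $\Delta$ can be verified deterministically with $n^{1+O(\sqrt{(\log\log n+\log\Delta)/\log n})}$ betweenness queries. This is $n^{1+o(1)}$ if $\Delta=n^{o(1)}$.*

The original proof, which is the only one we know of, has two stages. The first confirms the edges of $\hat G$, using a decomposition of a spanning tree, a check of the breadth-first layers, and three lemmas of Abrahamsen et al. (2016) on starshaped sets. The second confirms the non-edges, using the recursive extended Voronoi cells of Kannan et al. (2015). The centres of those cells come from a sampling procedure of Thorup and Zwick (2001), which must then be derandomized.

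We replace both stages by one loop, and use no outside results. The main obstacle is that measuring a distance with betweenness queries seems to require walking along a whole shortest path, which may be much longer than the cell being processed. Buraczewski and Gawrychowski (2026, Section 3.4) point out the same obstacle for learning. We avoid it by measuring only the *difference* of the distances from a vertex $v$ to two vertices $a$ and $b$. This requires only a walk from $a$ to $b$, however far away $v$ is. Lemma 9, the new ingredient, shows that every large set is split well by such a difference with $a$ and $b$ close together.

Several other ideas are borrowed:

- Shrinking overlapping cells computed from $\hat G$, and then finishing by exhaustive search, is the plan of Kannan et al. (2015). Like them and Mathieu and Zhou (2013), we bound an enlarged cell by moving its centre a few steps.
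- The extremal choice in Lemma 9 is modelled on the smallest-ball argument for separating rings in Har-Peled and Mendel (2006, Section 2.3).
- Cutting a set $U$ at a threshold, duplicating the middle slab and charging to $|U|^{1+\varepsilon}$ comes from the nearest neighbour structure of Indyk (2001).
- Lemmas 7 and 8 are elementary observations in the spirit of Abrahamsen et al. (2016). Buraczewski and Gawrychowski (2026) also search for the neighbours of a vertex only within cells containing it.

### 1.1. The problem

The hidden graph $G=(V,E)$ and the known graph $\hat G=(V,\hat E)$ are connected, undirected and unweighted. We must decide whether $E=\hat E$. Let $n=|V|$ and let $\Delta$ be the maximum degree of $\hat G$. We need no bound on the degrees of $G$. The problem is trivial for $n\le 2$, so we assume $n\ge3$, and hence $2\le\Delta<n$.

**Definition 2** *Let $\delta$ denote distance in $G$. The **betweenness query** $\mathrm{bet}(u,v,w)$ returns true exactly when $\delta(u,v)+\delta(v,w)=\delta(u,w)$.*

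## 2. Definitions

**Definition 3** *For $v\in V$, write $N_i(v)=\{u\in V:\delta(u,v)\le i\}$ and $N(v)=N_1(v)$. In particular, $v\in N(v)$.*

**Definition 4** *For $a,b,v\in V$, write $g_{ab}(v)=\delta(a,v)-\delta(b,v)$.*

The same objects in $\hat G$ are written $\hat\delta$, $\hat N_i$ and $\hat g_{ab}$. Computing them takes no queries.

**Definition 5** *Let $U\subseteq V$, let $a,b\in V$ and let $h$ be an integer. The **split** of $U$ by $(a,b,h)$ is the pair of sets*
$$U^+=\{v\in U:\hat g_{ab}(v)\ge h-4\},\qquad U^-=\{v\in U:\hat g_{ab}(v)<h\}.$$

Thus $U^+\cup U^-=U$. Logarithms are to base 2, and we fix the parameters
$$k=\left\lceil\sqrt{\log n/\log\Delta}\,\right\rceil,\qquad \alpha=1+1/k,\qquad D=10\Delta^5,\qquad s=(2D)^{k+1}.$$
The degree bound enters only through the following inequality, valid for every vertex $b$:
$$5\,|\hat N_5(b)|\le 5(1+\Delta+\dots+\Delta^5)\le D-1.\tag{1}$$

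## 3. Main result

**Theorem 6** *A connected graph $\hat G$ of maximum degree $\Delta$ can be verified deterministically with at most*
$$121\,s^2n^{\alpha}=n^{1+O\left(\sqrt{\log\Delta/\log n}\right)}$$
*betweenness queries.*

This implies Theorem 1 for every $\Delta$. Three distance queries answer one betweenness query, so it also reproves the general verification bound of Kannan et al. (2015), again without the $\log\log n$ term.

The algorithm keeps a list of vertex sets, called *cells*. Each vertex has a *home* cell that contains all of its neighbours in $G$. Homes make edges cheap to test (Section 3.1), and a short path of tested edges lets us split the largest cell (Section 3.2).

### 3.1. Edge verification

**Lemma 7** *Given distinct vertices $x,y$ and a set $W\supseteq N(x)$, at most $|W|$ queries decide whether $xy\in E$.*

**Proof** Ask $\mathrm{bet}(x,w,y)$ for all $w\in W\setminus\{x,y\}$. If $xy\in E$, every answer is false. Otherwise the second vertex of a shortest path from $x$ to $y$ in $G$ gives a true answer. ■

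### 3.2. Non-edge verification

By the triangle inequality, $g_{ab}$ changes by at most 2 along an edge of $G$. So measuring it rules out edges between vertices whose values are further apart.

**Lemma 8** *Given a path of length $\ell$ from $a$ to $b$ in $G$ and a vertex $v$, at most $2\ell$ queries determine $g_{ab}(v)$.*

**Proof** For an edge $xy\in E$, the difference $\delta(x,v)-\delta(y,v)$ is $1$ if $\mathrm{bet}(x,y,v)$ holds, $-1$ if $\mathrm{bet}(y,x,v)$ holds, and $0$ otherwise. Sum these differences along the path. ■

The next two lemmas concern only the known graph.

**Lemma 9 (Splitting)** *Let $U\subseteq V$ have size $m\ge s$, and put $t=m/s$. There are $a,b\in V$ with $\hat\delta(a,b)\le20s$ and an integer $h$ such that the split of $U$ by $(a,b,h)$ satisfies*
$$|U^+|\le m-t,\qquad |U^-|\le m-t,\qquad |U^+\cap U^-|\le(D-1)t.$$

**Proof** Choose $a\in V$ to minimize $\sum_{v\in U}\hat\delta(a,v)$, and write
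$$S(b,j)=\{v\in U:\hat g_{ab}(v)\ge j\}.$$
Take the largest $j\in\{0,1,\dots,4s\}$ for which some vertex $b\in V$ satisfies
$$\hat\delta(a,b)\le5j\qquad\text{and}\qquad|S(b,j)|\ge5t,$$
and fix such a $b$. The choice is possible because $j=0$ and $b=a$ qualify.

*Case 1: $j<4s$.* Put $h=j$. Then $U^-$ omits $S(b,j)$, so $|U^-|\le m-t$.

Consider $v\in U^+\setminus\hat N_4(b)$. Let $c$ be the vertex five steps from $b$ on a shortest path from $b$ to $v$ in $\hat G$. Then $\hat g_{ac}(v)=\hat g_{ab}(v)+5\ge j+1$. So $U^+$ is covered by $\hat N_4(b)$ and the sets $S(c,j+1)$ with $\hat\delta(b,c)=5$. Every such $c$ has $\hat\delta(a,c)\le5(j+1)$, so the maximality of $j$ gives $|S(c,j+1)|<5t$. Using $t\ge1$ and (1),
$$|U^+\cap U^-|\le|U^+|\le5t\,|\hat N_5(b)|\le(D-1)t\le(s-1)t=m-t.$$

*Case 2: $j=4s$.* The $s$ intervals $[h-4,h)$ with $h=4,8,\dots,4s$ are disjoint. Hence for one of these $h$, at most $m/s=t$ vertices $v\in U$ have $\hat g_{ab}(v)\in[h-4,h)$. For this $h$ we have $|U^+\cap U^-|\le t$. Also $U^-$ omits $S(b,4s)$, so $|U^-|\le m-t$.

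By the choice of $a$, the sum $\sum_{v\in U}\hat g_{ab}(v)$ is at most $0$. The vertices of $S(b,4s)$ contribute at least $5t\cdot4s=20st$ to it, and every term is at least $-\hat\delta(a,b)\ge-20s$. So at least $t$ terms are negative. Since $h\ge4$, the corresponding vertices lie outside $U^+$, and $|U^+|\le m-t$. ■

**Lemma 10** *The split in Lemma 9 satisfies $|U^+|^\alpha+|U^-|^\alpha\le m^\alpha-m/(2s)$.*

**Proof** Both sizes are at most $m-t$, and their sum lies between $m$ and $(m-t)+Dt$. Raise the larger size to $m-t$ and lower the smaller by the same amount, which leaves it in $[0,Dt]$. By convexity, this does not decrease the sum of the $\alpha$-th powers. Since $s^\alpha=s(2D)^\alpha$, we have $(D/s)^\alpha\le1/(2s)$. Therefore
$$|U^+|^\alpha+|U^-|^\alpha\le(m-t)^\alpha+(Dt)^\alpha\le m^\alpha\left(1-\frac1s+\frac1{2s}\right)\le m^\alpha-\frac m{2s}.\qquad■$$

We can now state the algorithm. All ties are broken by a fixed rule.

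> **Algorithm 1: Verification by splitting**
>
> Start with the single cell $V$, and give every vertex $x$ the home $H(x)=V$.
>
> While a largest cell $U$ has $|U|\ge s$, perform the following round.
>
> 1. Take $a,b,h,U^+,U^-$ from Lemma 9, and a shortest path $P$ from $a$ to $b$ in $\hat G$.
> 2. Test each edge $xy$ of $P$ by Lemma 7 with $W=H(x)$. Reject if one is not in $E$.
> 3. For each $v\in U$, find $g_{ab}(v)$ by Lemma 8 along $P$. Reject if $g_{ab}(v)\ne\hat g_{ab}(v)$.
> 4. Replace the cell $U$ by the cells $U^+$ and $U^-$. Each $x$ whose home was $U$ gets the home $U^+$ if $\hat g_{ab}(x)\ge h-2$, and the home $U^-$ otherwise.
>
> Finally, for every $x\in V$ and $y\in H(x)\setminus\{x\}$, test $xy$ by Lemma 7 with $W=H(x)$. Accept if the edges found are exactly $\hat E$, and reject otherwise.

**Proof [Proof of Theorem 6]** *Correctness.* We claim that $N(x)\subseteq H(x)$ holds throughout, whether or not $G=\hat G$. It holds at the start. Suppose it holds at the beginning of a round that reaches step 4. Then the tests in step 2 were valid, so $P$ is a path in $G$. Hence step 3 established that $g_{ab}=\hat g_{ab}$ on $U$.

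Let $x$ have home $U$, and let $y\in N(x)$. Both vertices lie in $U$, so
$$|\hat g_{ab}(x)-\hat g_{ab}(y)|=|g_{ab}(x)-g_{ab}(y)|\le2.$$
If $\hat g_{ab}(x)\ge h-2$, then $\hat g_{ab}(y)\ge h-4$ and $y\in U^+$. Otherwise $\hat g_{ab}(y)<h$ and $y\in U^-$. In both cases $y$ lies in the new home of $x$, which proves the claim.

It follows that every use of Lemmas 7 and 8 is valid. A rejection during a round therefore exhibits a real difference between $G$ and $\hat G$. If there is no such rejection, the final step finds exactly $E$.

*Number of queries.* Consider a round with $|U|=m$. Since $U$ is a largest cell, every home has size at most $m$. The path $P$ has at most $20s$ edges, so step 2 uses at most $20sm$ queries and step 3 at most $40sm$.

Let $\Phi$ be the sum of $|C|^\alpha$ over all cells $C$. It starts at $n^\alpha$ and is never negative. By Lemma 10, the split chosen in the round lowers $\Phi$ by at least $m/(2s)\ge1/2$. So the loop terminates, and the cost of a round, at most $60sm$, is at most $120s^2$ times the decrease. (If a round rejects, charge it to the split it would have made.) All rounds together thus use at most $120s^2n^\alpha$ queries. In the final step every home has fewer than $s$ vertices, so that step uses at most $ns^2$ queries. The total is at most $121s^2n^\alpha$.

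It remains to substitute the parameters. Put $L=\sqrt{\log n\log\Delta}\ge1$. We have $2D\le\Delta^{10}$ and $k+1\le3\sqrt{\log n/\log\Delta}$, so $s^2\le2^{60L}$. Also $n^{1/k}\le2^L$. The total is therefore at most
$$121\,n\,2^{61L}=n^{1+O\left(\sqrt{\log\Delta/\log n}\right)}.\qquad■$$

**Remark 11** *The argument also avoids two steps of Janardhanan (2017) that we could not justify as written. Lemma 15 there applies a routine for starshaped sets of $G$ to sets known to be starshaped only in $\hat G$. Lemma 21 there locates an unexpected answer at some vertex of a shortest path, but that vertex may lie outside the current cell, in which case the query need not have been made.*

## 4. Open problems

For constant $\Delta$, Theorem 6 gives $n\,2^{O(\sqrt{\log n})}$ queries, while the lower bound of Janardhanan (2017) is $\Omega(n)$. That paper asks whether $\tilde O(nf(\Delta))$ distance queries suffice for some function $f$. We do not settle this for either oracle. Our loss comes from the overlap in Lemma 9, which may be about $D$ times the number of vertices cut off.

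Lemma 9 finds its split by inspecting $\hat G$. It would be interesting to find such splits cheaply in an unknown graph, as a possible route to learning with fewer than $n^{3/2}$ betweenness queries.
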